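\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\DD}{\mathfrak{D}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{The Logarithmic Cost of Distance in Stable Blockchain Sharding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sharded blockchain spreads its accounts over $s$ shards. An adversary injects transactions with rate $\rho$ and burstiness $b$. Each transaction accesses at most $k$ shards, all within distance $d$ of its point of injection. Let $\kappa=\min\{k,\sqrt s\}$, let $D$ be the diameter of the shard graph, and let $\DD$ bound the delay between any two shards. The multi-leader scheduler of Adhikari, Busch and Kowalski is stable up to a rate of order $1/(\kappa\log D\log s)$, with latency $O((\kappa b+\DD)\log D\log s)$.

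We obtain bounds in terms of $\Lambda=\min\{\DD,d\log s\}$. Assume a common clock and message delays that are eventually bounded by distances. For fixed $\eps>0$ and $\rho\le(1-\eps)\max\{\frac1k,\frac1{2\sqrt s}\}$, our multi-leader scheduler always has $O(s(b+\rho\Lambda))$ pending transactions and latency $O(\kappa b+\Lambda\log s)$. With shared randomness and an oblivious adversary, the expected latency is $O(\kappa b+\Lambda)$. For $k,b\ge2$, if $\rho d\ge8$ or $b\ge\log s$, the bounds on the queue size and the expected latency are optimal in the worst case over networks. They are tight up to a constant factor among lock-based schedulers, and up to a factor $O(\log\log s)$ among all schedulers that respect causality.
\end{abstract}

\section{Introduction}

Sharding lets a blockchain process transactions in parallel. Its nodes form $s$ groups, called \emph{shards}, and each shard keeps the ledger of some of the accounts. A transaction enters at a \emph{home shard} and accesses accounts in up to $k$ \emph{destination shards}. A scheduler must put conflicting transactions in one order that all shards respect. It is \emph{stable} if queues and latencies stay bounded against an adversary with injection rate $\rho$ and burstiness $b$.

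Write $\kappa=\min\{k,\sqrt s\}$. Stability requires $\rho=O(1/\kappa)$~\cite{ABK24,BCKP}. Adhikari, Busch and Kowalski~\cite{ABK25} reach this order with a single leader. Their main theorem concerns a distributed scheduler with many leaders, which loses a factor $\log D\log s$ in both rate and latency. Here $D$ is the diameter of the shard graph. For both schedulers the queue and latency bounds grow with the largest delay $\DD$ in the network, even if every transaction stays within a much smaller distance $d$ of its home. An earlier scheduler~\cite{ABK24} has latency independent of $\DD$, but it gives up a factor $d\log^2s$ in the rate.

We ask how small queues and latency can be when the rate is of optimal order. One might hope to replace $\DD$ by $d$. We show that this is impossible in general, and that $\DD$ can be replaced by
\[
\Lambda=\min\{\DD,\ d\log s\}.
\]

\begin{table}[t]
\centering\footnotesize
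\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|l|}
\hline
 & \textbf{Multiple leaders~\cite{ABK25}} & \textbf{Theorem~\ref{thm:main}} & \textbf{Limit}\\
\hline
Injection rate & $\Theta(1/(\kappa\log D\log s))$ & $(1-\eps)\max\{\frac1k,\frac1{2\sqrt s}\}$ & $O(1/\kappa)$~\cite{ABK24}\\
Pending transactions & $O(s(b+\rho\DD\log D\log s))$ & $O(s(b+\rho\Lambda))$ & $\Omega(s(b+\rho\Lambda))$\\
Expected latency & $O((\kappa b+\DD)\log D\log s)$ & $O(\kappa b+\Lambda)$ & $\Omega(\kappa b+\Lambda)$\\
Worst-case latency & $O((\kappa b+\DD)\log D\log s)$ & $O(\kappa b+\Lambda\log s)$ & $\Omega(\kappa b+\Lambda)$\\
\hline
\end{tabular}
\caption{Results for fixed $\eps$. Theorem~\ref{thm:main} assumes a common clock and delays eventually bounded by distances. Its expected latency uses shared randomness and an oblivious adversary. The three lower bounds (Theorem~\ref{thm:lower}) hold for lock-based schedulers on worst-case networks, when $k,b\ge2$ and either $\rho d\ge8$ or $b\ge\log s$.}
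\label{tab}
\end{table}

\paragraph{Contributions.}
Table~\ref{tab} compares our bounds with the main theorem of~\cite{ABK25}. Fix $\eps>0$.
\begin{itemize}
\item We give a multi-leader scheduler for partially synchronous communication with a common clock. It is stable for $\rho\le(1-\eps)\max\{\frac1k,\frac1{2\sqrt s}\}$ and does not know $\rho$, $b$ or $d$. In every execution it has $O(s(b+\rho\Lambda))$ pending transactions and latency $O(\kappa b+\Lambda\log s)$. With shared randomness, each transaction of an oblivious adversary has expected latency $O(\kappa b+\Lambda)$ (Theorem~\ref{thm:main}).

\item We prove matching lower bounds on the queue size and the expected latency, for $k,b\ge2$ and either $\rho d\ge8$ or $b\ge\log s$. They apply to all \emph{lock-based} schedulers, which keep one working copy of each account, as ours and those of~\cite{ABK25} do. For \emph{causal} schedulers, which may replicate state and execution, the same bounds hold with $\log s/\log\log s$ in place of $\log s$ (Theorem~\ref{thm:lower}).

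\item The schedulers of~\cite{ABK25} read no clock and use only the delay bound $\DD$. In that model, a variant of our scheduler with all-to-all control messages keeps our rate. It has $O(s(b+\rho\DD\log D))$ pending transactions and latency $O(\kappa b+\DD\log D\log s)$ (Theorem~\ref{thm:event}).
\end{itemize}
We do not determine the optimal worst-case latency, for which our bounds differ by up to a factor $\log s$.

\paragraph{Paper Organization.}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the model. The scheduler and its analysis are in Section~\ref{sec:upper}, and the lower bounds are in Section~\ref{sec:lower}. Section~\ref{sec:concl} lists open problems.

\section{Related Work}\label{sec:related}

Adversarial queuing theory originates in packet routing~\cite{Borodin,Andrews}. Busch, Chlebus, Kowalski and Poudel~\cite{BCKP} applied it to transactional memory, and Adhikari, Busch and Kowalski~\cite{ABK24} applied it to sharding. These works show that no scheduler is stable for every burstiness above the rate $\max\{2/(k+1),2/\lfloor\sqrt{2s}\rfloor\}$. This limit is at most four times $\max\{\frac1k,\frac1{2\sqrt s}\}$. We use their division of transactions into light and heavy ones, and their family of pairwise conflicting transactions.

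The closest work is~\cite{ABK25}. From it we take the use of a hierarchy of clusters whose leaders fetch account states and execute whole batches locally. Adhikari, Busch and Popovic~\cite{ABP25} study such leaders in a different model, where each home shard has one outstanding transaction. They obtain competitive ratio $O(\kappa\log s+\log^2s)$ and prove hardness of approximation. These papers use a fixed hierarchy, whereas our clusters change in every phase. Our lower bounds come from communication delay and need no complexity assumption.

Several of our tools are classical. Priority to the newest transaction is the Shortest-in-System rule analyzed in~\cite{Andrews}. Our random partitions are those of Calinescu, Karloff and Rabani~\cite{CKR}; see also~\cite{FRT}. Random partitions have been used for wireless scheduling~\cite{JS}, and exponential weights have been used to derandomize metric decompositions~\cite{CCGGP}. A logarithmic loss is known to be unavoidable in such decompositions~\cite{Bartal}, but this does not constrain a scheduler, which need not partition the network. Our bound for causal schedulers adapts Friedgut's proof (see~\cite{Winkler}) of the Graham--Kleitman theorem on increasing trails~\cite{GK}.

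\section{Technical Preliminaries}\label{sec:prelim}

There are $s\ge4$ shards, and each owns a set of accounts and a ledger. As in~\cite{ABK25}, fewer than a third of the nodes in any shard are Byzantine. Internal consensus and cluster sending then let us treat a shard as one reliable process with reliable channels. The weighted shard graph $G_s$ is known to all shards. Its distances satisfy $1\le\dist(u,v)\le\DD$ for $u\ne v$. We write $B(v,r)=\{u:\dist(u,v)\le r\}$, and $\log$ has base $2$.

\paragraph{Transactions.}
For a transaction $T$, let $d(T)$ be the largest distance from its home to one of its at most $k$ destinations. We assume $d(T)\le d$, where $1\le d\le\DD$. Two transactions \emph{conflict} if one writes an account that the other accesses.

In one \emph{step}, a shard can execute a conflict-free set of transactions whose account states it holds, and append received batches of results to its ledger. Execution is called pre-commitment in~\cite{ABK25}. Conflicting transactions must be executed in steps that do not overlap in time. A transaction is \emph{committed} once all its destinations have recorded its result, which may be an abort. Until then it is \emph{pending}. Its \emph{latency} is the time from injection to commitment. The \emph{queue size} is the total number of pending transactions.

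\paragraph{Communication Model.}
Communication is partially synchronous~\cite{DLS}, with an unknown stabilization time $G\ge0$. As in~\cite{ABK24}, distances measure delay, including the consensus needed for a transmission. A message sent from $u$ to $v$ at time $t$ arrives by $\max\{t,G\}+\dist(u,v)$. A step begun at time $t$ ends by $\max\{t,G\}+1$. We do not charge for message size or for computing a schedule.

Except in Section~\ref{sec:event}, the shards have a common clock. Arrivals and step completions at time $t$ are handled before the actions scheduled for time $t$.

\paragraph{Adversarial Model.}
In every closed interval of length $x\ge0$, and for every shard $v$, the adversary injects at most $\rho x+b$ transactions that access $v$. Here $0<\rho\le1$ and $b\ge1$. Following~\cite{ABK25}, transactions generated before $G$ count toward the burst. We regard them as injected at time $G$, also when measuring latency. The adversary is \emph{oblivious} if $G$ and the injections are fixed independently of the scheduler's random choices.

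\paragraph{Classes of Schedulers.}
A scheduler is \emph{lock-based} if the following hold.
\begin{itemize}
\item The working copy of each account is always at one shard or in one message.
\item Each transaction is executed at one shard, which holds the working copies of all its accounts.
\item A destination records a result only after that result has reached it.
\end{itemize}
The schedulers of~\cite{ABK25} are lock-based, since an account is unavailable while a leader has its state.

For the second class, say that $T$ \emph{depends on} $T'$ if there is a sequence $T'=T_1,\dots,T_m=T$, with $m\ge1$, that is increasing in the serialization order and in which consecutive transactions write a common account. A scheduler is \emph{causal} if, whenever $T$ depends on $T'$, a destination records $T$ only after being reached by a chain of messages that leaves the home of $T'$ after its injection. This is forced when transactions are arbitrary programs and ledgers record the new account values. For example, each transaction may write into its accounts everything it read, together with a fresh secret. A causal scheduler may copy state and repeat executions freely.

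\section{Multi-Leader Scheduler with Changing Clusters}\label{sec:upper}

\noindent\textbf{High-level Idea:}
Each layer of a hierarchy partitions the shards into clusters and changes its partition in every phase. A cluster becomes active when it has a transaction of its own scale. Its leader then also serves the shorter transactions inside it, so the layers do not have to divide the time among themselves. Apart from the time used to move account states, a transaction loses time only when a cluster boundary separates its destinations. We choose the partitions so that this loss is summable over the layers. Leaders prefer the newest transactions, which keeps a backlog at one boundary from delaying later transactions elsewhere.

\subsection{Shard Clustering}\label{sec:clusters}

Fix $0<\eps<1$ and put $M=8\lceil1/\eps\rceil$. There are layers $i=0,\dots,H$, where $H=\lceil\log_8\DD\rceil$. Define
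\[
R_i=8^i,\qquad L_i=MR_i,\qquad r_i=\frac{R_i}{64M(1+\ln s)} .
\]
\emph{Phase} $J\ge0$ of layer $i$ is the interval $[JL_i,(J+1)L_i)$. Any two phases are disjoint or nested. For each phase of layer $i$, every shard is assigned a \emph{leader} within distance $R_i$. The shards with the same leader form a \emph{cluster}. Layer $H$ always has a single cluster.

For $i<H$, a \emph{trial partition} is drawn as in~\cite{CKR}. Choose $\xi$ uniformly from $[R_i/2,R_i]$ and, independently, a uniform ordering of the shards. The leader of $v$ is the first shard within distance $\xi$ of $v$. We recall the standard estimate.

\begin{lemma}\label{lem:ckr}
A trial partition of layer $i$ splits $B(v,r)$ with probability at most $4r(1+\ln s)/R_i$.
\end{lemma}

\begin{proof}
List the shards as $c_1,\dots,c_s$ by nondecreasing distance from $v$. Among those within distance $\xi+r$ of $v$, let $c_n$ come first in the random ordering. If $\dist(v,c_n)\le\xi-r$, then $c_n$ is the leader of the whole ball. So a split requires, for some $n$, that $|\xi-\dist(v,c_n)|\le r$ and that $c_n$ precede $c_1,\dots,c_{n-1}$. These two events are independent, with probabilities at most $4r/R_i$ and $1/n$. Sum over $n$.
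\end{proof}

For $0\le g\le i$, we say that $v$ is \emph{$g$-cut} in a phase of layer $i$ if the partition splits $B(v,r_{i-g})$. Let $X_v^{i,g}(J)$ be the indicator of this event in phase $J$, and set
\[
\alpha_g=\frac{2^{-g}}{M},\qquad p_g=\frac{4^{-g}}{4M}.
\]
The \emph{debt} of $v$ records how far its cuts have exceeded the frequency $\alpha_g$:
\[
Z_v^{i,g}(0)=0,\qquad
Z_v^{i,g}(J+1)=\max\bigl\{0,\ Z_v^{i,g}(J)+X_v^{i,g}(J)-\alpha_g\bigr\}.
\]
Put $Z_v^i(J)=\max_g Z_v^{i,g}(J)$. All debts in layer $H$ are zero. Summing the recurrence gives, for $J_1\le J_2$,
\begin{equation}\label{eq:cuts}
\sum_{J_1\le J<J_2}X_v^{i,g}(J)\ \le\ \alpha_g(J_2-J_1)+Z_v^i(J_2).
\end{equation}

For phase $J$ of a layer $i<H$, we draw independent trial partitions and use the first that satisfies
\begin{equation}\label{eq:test}
\sum_v X_v^{i,g}(J)\,2^{Z_v^{i,g}(J)}\ \le\ p_g\sum_v 2^{Z_v^{i,g}(J)}
\qquad\text{for all }0\le g\le i .
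\end{equation}
The partitions do not depend on the transactions. Every shard computes them from $G_s$ and the shared random bits, without communication.

\begin{lemma}\label{lem:debt}
Given any earlier partitions, a trial satisfies~\eqref{eq:test} with probability at least $1/2$. Moreover, for all $i$ and $J$:
\begin{enumerate}
\item[(i)] $\frac1s\sum_v2^{Z_v^i(J)}\le3$ for every sequence of partitions satisfying~\eqref{eq:test};
\item[(ii)] $\E\,2^{Z_v^i(J)}\le3$ for every shard $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ckr}, a trial makes $v$ $g$-cut with probability at most $q_g=8^{-g}/(16M)$. By Markov's inequality, it violates~\eqref{eq:test} with probability at most $\sum_gq_g/p_g\le\sum_{g\ge0}2^{-g}/4=1/2$. Hence, given the earlier partitions, the accepted trial makes $v$ $g$-cut with probability at most $2q_g\le p_g$.

Fix $i$ and $g$, and let $\phi_v(J)=2^{Z_v^{i,g}(J)}-1$. If $v$ is not $g$-cut in phase $J$, then $\phi_v(J+1)\le2^{-\alpha_g}\phi_v(J)$. Otherwise $\phi_v(J+1)=2^{1-\alpha_g}(\phi_v(J)+1)-1$. Since $2^{-\alpha_g}\le1-\alpha_g/2$, both cases give
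\[
\phi_v(J+1)\le(1-\alpha_g/2)\,\phi_v(J)+X_v^{i,g}(J)\,(\phi_v(J)+1).
\]
Let $f(J)$ be either the average of $\phi_v(J)$ over the shards, or its expectation for a fixed $v$. Using~\eqref{eq:test} in the first case and the conditional probability in the second, we get
\[
f(J+1)\le(1-\alpha_g/2)f(J)+p_g(f(J)+1).
\]
As $f(0)=0$ and $2p_g=2^{-g}\alpha_g/2$, induction gives $f(J)\le2^{-g}$. Both claims now follow from
\[
2^{Z_v^i(J)}\le1+\sum_g\bigl(2^{Z_v^{i,g}(J)}-1\bigr).\qedhere
\]
\end{proof}

In particular, a partition satisfying~\eqref{eq:test} always exists. The \emph{deterministic version} of our scheduler uses the lexicographically first leader assignment of radius at most $R_i$ that satisfies it.

\subsection{Multi-leader Scheduling Algorithm}

The \emph{layer of a transaction} $T$ is the least $j<H$ with $2d(T)\le r_j$, or $H$ if there is none. The home shard stamps $T$ with its generation time. A transaction is \emph{newer} than another if its stamp is larger, with ties broken by identifiers.

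Let $\mu=\min\{k,2\sqrt s\}$. If $k\le2\sqrt s$, every transaction is \emph{eligible} in every step. Otherwise, a transaction is \emph{light} if it has at most $\sqrt s$ destinations and \emph{heavy} if it has more. Light transactions are then eligible at even times, and heavy ones at odd times.

Each shard $v$ has a queue $PQ_v$ and one \emph{token}. The token carries the working copies of the accounts of $v$, a list of transactions, and a batch of results.

\medskip
\noindent\textbf{Algorithm 1.}

\noindent\emph{At a home shard.}
\begin{enumerate}
\item When a transaction is generated, stamp it and send it to its destinations. Each destination $v$ adds it to $PQ_v$.
\end{enumerate}
\emph{At a destination shard $v$.}
\begin{enumerate}\setcounter{enumi}{1}
\item At time $JL_i-2R_i$, where $J\ge1$: if $PQ_v$ contains a transaction of layer $i$, send a request to the leader of $v$ for phase $J$ of layer $i$.
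\item When phases begin for which $v$ has received notices, take the one of highest layer. If the token is at $v$, set its list to $PQ_v$ and lend it to the leader of $v$ for that phase. If the phase has layer $i$ and ends at time $e$, the \emph{deadline} of the loan is $e-R_i$.
\item When the token returns, take out its batch and delete those transactions from $PQ_v$. Append the batch to the ledger in the next step.
\end{enumerate}
\emph{At every shard, acting as a leader.}
\begin{enumerate}\setcounter{enumi}{4}
\item On the first request for a phase, send a notice to all shards of the cluster.
\item At each integer time, start a step unless the previous one is unfinished. A transaction is \emph{ready} if the tokens of all its destinations are on loan here, list it, and have not reached their deadlines. Scan the ready eligible transactions from newest to oldest. Select each one that shares no destination with those already selected. Execute the selected transactions, delete them from the lists, and add their results to the batches.
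\item Return each token at its deadline. If it has not yet arrived or is in use, return it as soon as it is present and free.
\end{enumerate}

Algorithm~1 is lock-based. It executes a transaction at most once, because the transaction is deleted from all lists when it is executed, and from $PQ_v$ before the token of $v$ is lent again. We call a cluster \emph{active} in a phase if one of its shards sends a request for that phase.

\subsection{Analysis for Algorithm 1}

Assume $\rho\le(1-\eps)/\mu$, so that $\mu\rho\le1-8/M$. Let $h$ be the layer that a transaction with $d(T)=d$ would have. No cluster above layer $h$ is ever active, and $d(T)\le R_h$ for every $T$. We have $R_h\le8\DD$. If $h\ge1$, then also $r_{h-1}<2d$, so $R_h<1024M(1+\ln s)d$. Therefore
\begin{equation}\label{eq:Lh}
L_h=O(M^2\Lambda).
\end{equation}

\begin{lemma}\label{lem:return}
A token lent for a phase that ends at time $e$ returns by time $\max\{e,G+2R_h\}$. A transaction executed in a step that starts at time $t$ is committed before time $\max\{t,G\}+2L_h$.
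\end{lemma}

\begin{proof}
Let the phase have layer $i\le h$. The token reaches the leader by $\max\{e-L_i,G\}+R_i$. A step that uses it starts by $e-R_i-1$ and ends by $\max\{e-R_i,G+1\}$. So the token leaves by $\max\{e-R_i,G+R_i\}$, and the first claim follows.

Each token used at time $t$ was lent for a phase that ends by $t+L_h$. It returns by $\max\{t,G\}+L_h$. Its batch is appended within two more time units, and $2<L_h$.
\end{proof}

For a time $t\ge2L_h$, let $a(t)$ be the largest multiple of $L_h$ that is at most $t-2L_h$, and define
\[
Y_v(t)=\sum_{i=0}^h8^{\,i-h}\,Z_v^i\bigl(a(t)/L_i\bigr).
\]
For smaller $t$, set $Y_v(t)=0$. The next lemma bounds the age of a pending transaction by the debts of any one of its destinations.

\begin{lemma}\label{lem:age}
Let $T$ access shard $v$, be injected at time $t_0$, and be pending at time $t=t_0+x$. Then
\[
x\le\frac M4\Bigl(\mu b+\bigl(5+Y_v(t)\bigr)L_h\Bigr).
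\]
\end{lemma}

\begin{proof}
Recall that $t_0\ge G$. We may assume $x>5L_h$. Let $a_0$ be the least multiple of $L_h$ that is at least $t_0+3R_h$, and let $I=[a_0,a(t))$. Then $|I|\ge x-5L_h>0$. By Lemma~\ref{lem:return}, no step that starts before $a(t)$ executes $T$. So $T$ is in the queue of each of its destinations from time $t_0+R_h$ until $a(t)$.

\emph{Partitioning the interval.} Let $j$ be the layer of $T$. Call a phase \emph{busy} if some destination of $T$ lies in a cluster that is active in it. Every layer-$j$ phase in $I$ is busy, since $v$ sends a request for it. Every busy phase has layer at most $h$, so it lies inside $I$ or is disjoint from $I$. Hence the inclusion-maximal busy phases in $I$ partition $I$, and their layers lie between $j$ and $h$.

Call such a maximal phase, of layer $i$, \emph{bad} if $v$ is $(i-j)$-cut in it, and \emph{good} otherwise. By~\eqref{eq:cuts}, the bad phases have total length at most
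\begin{equation}\label{eq:bad}
\sum_{i=j}^h\Bigl(\alpha_{i-j}|I|+L_iZ_v^i\bigl(a(t)/L_i\bigr)\Bigr)\le\frac2M|I|+L_hY_v(t).
\end{equation}

\emph{Service in a good phase.} Let $P=[a,a+L_i)$ be a good phase of layer $i$. If $i<H$, all destinations of $T$ lie in $B(v,r_j)$, which is not split. If $i=H$, there is only one cluster. In both cases the destinations lie in one cluster, and this cluster is active. A request for it was sent at time $a-2R_i\ge G$, so all destinations have the notice by time $a$.

Every earlier loan of their tokens was for a busy phase that began before $a$. Such a phase ends by $a$, since otherwise it would properly contain $P$. As $a\ge G+3R_h$, Lemma~\ref{lem:return} shows that all these tokens have returned by time $a$. By maximality, no destination has a notice for a higher phase beginning at $a$. So all destinations lend their tokens for $P$ to the same leader, and each token lists $T$. Thus $T$ is ready in the steps that start at times $a+R_i,\dots,a+L_i-R_i-1$. Their number is $(1-2/M)L_i$, which is even.

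Let $N$ be the total number of these steps over all good phases. By~\eqref{eq:bad},
\begin{equation}\label{eq:N}
N\ge\Bigl(1-\frac4M\Bigr)|I|-L_hY_v(t)\ge\Bigl(1-\frac4M\Bigr)x-\bigl(5+Y_v(t)\bigr)L_h .
\end{equation}

\emph{Counting the transactions that block $T$.} Whenever $T$ is ready and eligible but not selected, the leader executes a newer eligible transaction that shares a destination with $T$. These transactions are distinct and were injected in $[t_0,t]$.
\begin{itemize}
\item \textbf{Case 1: $k\le2\sqrt s$.} At most $k(\rho x+b)$ transactions injected in $[t_0,t]$ share a destination with $T$. So $N\le k(\rho x+b)$.
\item \textbf{Case 2: $k>2\sqrt s$.} Now $T$ is eligible in $N/2$ of the steps. If $T$ is light, at most $\sqrt s(\rho x+b)$ transactions injected in $[t_0,t]$ share a destination with it. If $T$ is heavy, only heavy transactions block it. All transactions injected in $[t_0,t]$ together make at most $s(\rho x+b)$ shard accesses, so at most $\sqrt s(\rho x+b)$ of them are heavy. So $N\le2\sqrt s(\rho x+b)$.
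\end{itemize}
In both cases $N\le\mu(\rho x+b)\le(1-8/M)x+\mu b$. Comparing this with~\eqref{eq:N} proves the lemma.
\end{proof}

\begin{theorem}[Multi-leader stability]\label{thm:main}
Assume a common clock and delays bounded by distances after time $G$. Let $0<\eps<1$, $b\ge1$ and $\rho\le(1-\eps)\max\{\frac1k,\frac1{2\sqrt s}\}$. In every execution of Algorithm~1, including its deterministic version:
\begin{enumerate}
\item[(i)] the queue size is at all times $O\bigl(s(b/\eps+\rho\Lambda/\eps^3)\bigr)$;
\item[(ii)] every transaction has latency $O\bigl(\kappa b/\eps+\Lambda\log s/\eps^3\bigr)$.
\end{enumerate}
With shared randomness and an oblivious adversary, in addition:
\begin{enumerate}
\item[(iii)] every transaction has expected latency $O\bigl(\kappa b/\eps+\Lambda/\eps^3\bigr)$.
\end{enumerate}
All hidden constants are absolute.
\end{theorem}

\begin{proof}
We use~\eqref{eq:Lh}, $M=O(1/\eps)$ and $\mu\le2\kappa$ throughout.

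(i) Before time $G$, at most $sb$ transactions exist. Let $t\ge G$. By Lemma~\ref{lem:age} and the injection constraint, the number of pending transactions that access $v$ is at most
\[
b+\frac M4\bigl(b+\rho(5+Y_v(t))L_h\bigr).
\]
By Lemma~\ref{lem:debt}(i) and Jensen's inequality, the average of $Z_v^i(J)$ over the shards is at most $\log3$. So the average of $Y_v(t)$ is at most $\frac87\log3<2$. Summing over $v$ bounds the queue size by $s\bigl(b+\frac M4(b+7\rho L_h)\bigr)$.

(ii) Lemma~\ref{lem:debt}(i) gives $Z_v^i(J)\le\log(3s)$, so $Y_v(t)\le\frac87\log(3s)$. Apply Lemma~\ref{lem:age}.

(iii) The numbers $\frac78\,8^{\,i-h}$, for $0\le i\le h$, sum to less than $1$. By convexity and Lemma~\ref{lem:debt}(ii), $\E\,2^{7Y_v(t)/8}\le3$ for fixed $v$ and $t$. The injection time $t_0$ and the destinations of $T$ are fixed in advance. For $y\ge0$, apply Lemma~\ref{lem:age} at the fixed time $t=t_0+\frac M4(\mu b+(5+y)L_h)$. This gives
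\[
\Pr\Bigl[\text{the latency of $T$ exceeds }\tfrac M4\bigl(\mu b+(5+y)L_h\bigr)\Bigr]\le\Pr[Y_v(t)\ge y]\le3\cdot2^{-7y/8}.
\]
Integrating over $y$ completes the proof.
\end{proof}

\begin{theorem}[Safety and liveness]\label{thm:safe}
At any injection rate, the ledgers produced by Algorithm~1 agree with one serial execution. Under the hypotheses of Theorem~\ref{thm:main}, every transaction is recorded exactly once at each of its destinations.
\end{theorem}

\begin{proof}
Order the executed transactions by the starting times of their steps, breaking ties arbitrarily. A token is used by one step at a time, and by at most one transaction in that step. So each transaction reads the state left by its predecessors in this order, and each ledger receives its results in this order. A transaction is executed at most once, and that execution writes its result into the tokens of all its destinations. Theorem~\ref{thm:main}(ii) shows that every transaction is committed.
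\end{proof}

\subsection{An Event-Driven Variant}\label{sec:event}

We now drop the clock and assume, as in~\cite{ABK25}, only that delays after time $G$ are at most a known $\DD\ge1$. The distances of $G_s$, whose diameter is at most $D\ge2$, need not be related to the delays. We build the partitions of Section~\ref{sec:clusters} with $H=\lceil\log_8D\rceil$.

All layers now share one sequence of logical phases, and all shards begin phase $0$ at time $0$. A phase has five \emph{exchanges}. In each exchange, every shard sends a possibly empty message to every shard and waits for all messages addressed to it.
\begin{itemize}
\item The first four exchanges carry the new transactions, the requests, the notices and the tokens, chosen as in Algorithm~1. A transaction is stamped with the number of the phase in which it is sent.
\item Each leader then performs $L=3M\lceil\DD\rceil$ steps, with no deadlines. Eligibility follows the parity of the step number.
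\item The fifth exchange returns the tokens. Each shard appends its batch and begins the next phase.
\end{itemize}
The safety argument of Theorem~\ref{thm:safe} applies unchanged.

\begin{theorem}[Stability without clocks]\label{thm:event}
Fix $0<\eps<1$, and let $b\ge1$ and $\rho\le(1-\eps)\max\{\frac1k,\frac1{2\sqrt s}\}$. The deterministic event-driven variant has queue size $O(s(b+\rho\DD\log D))$ and latency $O(\kappa b+\DD\log D\log s)$.
\end{theorem}

\begin{proof}
Let $\tau_J$ be the maximum of $G$ and the time at which the last shard begins phase $J$. Set $\tau_{-2}=\tau_{-1}=G$. Then $\tau_{J+1}-\tau_J\le L+5\DD+1\le L'$, where $L'=(1+2/M)L$. No shard begins a phase until all have begun the previous one. So a transaction stamped $J$ was injected in $[\tau_{J-2},\tau_J]$.

Let $T$ have stamp $J$, layer $j$ and a destination $v$, and let it be pending at time $t\ge G$. Let $J^*$ be the last phase that all shards have begun by time $t$. Put
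\[
n=\max\{0,J^*-J\},\qquad S_v=\sum_{i<H}Z_v^i(J^*).
\]
Since $t\le\tau_{J^*+1}$, the age of $T$ is at most $(n+3)L'$.

Suppose $n\ge1$. Then $T$ was not executed in phases $J,\dots,J^*-1$. By~\eqref{eq:cuts}, in at least $(1-2/M)n-S_v$ of these phases there is no layer $i\ge j$ in which $v$ is $(i-j)$-cut. In such a phase the destinations of $T$ share a cluster in every layer $i\ge j$, and their layer-$j$ cluster is active. So they choose the same leader, and $T$ is ready for $L$ steps. The transactions that block it were injected in $[\tau_{J-2},\tau_{J^*-1}]$, an interval of length at most $(n+1)L'$. Counting them as in Lemma~\ref{lem:age} gives
\[
L\Bigl(\bigl(1-\tfrac2M\bigr)n-S_v\Bigr)\le\mu\bigl(\rho(n+1)L'+b\bigr)\le\bigl(1-\tfrac6M\bigr)(n+1)L+\mu b .
\]
Hence $n\le\frac M4(1+S_v+\mu b/L)$, which also holds if $n=0$. So the age of $T$ is $O(\kappa b+\DD(1+S_v))$. By Lemma~\ref{lem:debt}(i), $S_v\le H\log(3s)$, and the average of $S_v$ over the shards is at most $2H$. Both bounds follow as in Theorem~\ref{thm:main}.
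\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section $G=0$, every message takes exactly its distance, and every step takes one time unit. The scheduler may be randomized and may know the network and all parameters. We assume that $k\ge2$, and that $\rho d\ge8$ or $b\ge\log s$.

\paragraph{Network and Transactions.}
Let $\Gamma$ be an $r$-regular bipartite graph with at most $s$ vertices, where $1\le r\le\log s$ and $rd\le\DD$. Place as many disjoint copies of $\Gamma$ on the shards as will fit. They cover $s'\ge s/2$ shards. Two shards that are $m$ edges apart have distance $\min\{\DD,md\}$, and two shards joined by no path have distance $\DD$. This defines a metric.

Each shard has one account. The transaction of an edge reads and writes the accounts at both endpoints, and its home is one of the endpoints. A \emph{sweep} consists of one transaction for each edge of each copy. The adversary is oblivious and acts as follows.
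\begin{itemize}
\item If $\rho d\ge8$, it splits the edges into $r$ perfect matchings, using K\H{o}nig's theorem. It injects the matchings cyclically, one at each of the times $0,1/\rho,2/\rho,\dots$. This has rate $\rho$ and burstiness $1$, and each cycle of $r$ matchings is a sweep.
\item Otherwise $b\ge\log s\ge r$, and it injects one sweep at time $0$.
\end{itemize}
In both cases a sweep is injected within an interval of length at most $rd/8$. We call a transaction \emph{slow} if its latency exceeds $\lambda=rd/16$, and \emph{fast} otherwise.

\begin{lemma}\label{lem:cube}
Let $\Gamma$ be the $r$-dimensional hypercube. In every execution of a lock-based scheduler, at least half of the transactions of each sweep are slow.
\end{lemma}

\begin{proof}
Fix a sweep and a copy $\{0,1\}^r$ of $\Gamma$. Since $rd\le\DD$, distance in the copy is $d$ times Hamming distance. A fast transaction is executed within distance $\lambda<\DD$ of both its destinations, because its result must reach them. In particular, it is executed inside the copy.

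Fix a shard $v$. Let $c_1,\dots,c_m$ be the shards that execute the fast transactions of the sweep that access $v$, in order of execution. These executions start within an interval of length $rd/8+\lambda$, and the working copy of the account of $v$ must travel from each $c_l$ to $c_{l+1}$. If $m\ge1$, it follows that
\[
\dist(v,c_1)+\sum_{l<m}\dist(c_l,c_{l+1})\le\lambda+\frac{rd}8+\lambda=\frac{rd}4 .
\]
Let $F_v$ be the set of coordinates in which some $c_l$ differs from $v$. Each of them changes at least once along $v,c_1,\dots,c_m$. So $|F_v|\le r/4$.

Now take a fast transaction whose edge $uv$ has direction $a$. The shard that executes it differs in coordinate $a$ from $u$ or from $v$. So $a\in F_w$ for an endpoint $w$. The pair $(w,a)$ determines the edge. Hence at most $\sum_w|F_w|\le r2^r/4$ of the $r2^r/2$ transactions in the copy are fast.
\end{proof}

This proof follows the single working copy of an account. When state can be replicated, we follow chains of dependencies instead.

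\begin{lemma}\label{lem:girth}
Let $r\ge4$ be even, and let $\Gamma$ have girth greater than $r$. In every execution of a causal scheduler, at least half of the transactions of each sweep are slow.
\end{lemma}

\begin{proof}
Fix a sweep and a copy of $\Gamma$ with $n$ vertices, and let $m=r/2$. Order its edges as their transactions are serialized, putting any that are never serialized last. Place a walker on each vertex. Go through the edges in order, and at each edge exchange the two walkers on its endpoints.

Call a move \emph{early} if it is one of the first $m-1$ moves of its walker. There are at most $n(m-1)<nr/2$ early moves. So fewer than $nr/4$ of the $nr/2$ edges make two early moves. Every other edge is the last edge of an increasing trail with $m$ edges, namely the last $m$ moves of one of its walkers.

The girth exceeds $2m$, so this trail is a shortest path. Let $T'$ and $T$ be its first and last transactions, and let $v$ be its final vertex. The home of $T'$ is at distance at least $(m-1)d$ from $v$. If $T$ is ever committed, it depends on $T'$, so by causality $v$ records it at least $(m-1)d$ time units after $T'$ is injected. Its latency is therefore at least $(r/2-1)d-rd/8\ge rd/8>\lambda$.
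\end{proof}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $s\ge4$, $k,b\ge2$, $1\le d\le\DD$ and $0<\rho\le1$. Suppose that $\rho d\ge8$ or $b\ge\log s$. For each statement below there are a network and an oblivious adversary with these parameters on which it holds for every lock-based scheduler:
\begin{enumerate}
\item[(i)] in every execution, the queue size reaches $\Omega(s(b+\rho\Lambda))$;
\item[(ii)] some transaction has expected latency $\Omega(\kappa b+\Lambda)$.
\end{enumerate}
The same holds for causal schedulers with $\Lambda'=\min\{\DD,\ d\log s/\log\log s\}$ in place of $\Lambda$.
\end{theorem}

\begin{proof}
It suffices to force each summand separately and then take the instance for the larger one.

\emph{The terms in $b$.} Injecting $\lfloor b\rfloor$ single-shard transactions at every shard at once gives queue size $\Omega(sb)$. For latency we use the family from~\cite{BCKP,ABK24}, on a network with unit distances. Let $j=\lfloor\kappa\rfloor$. Take $j+1$ transactions, and give each pair of them its own shard with an account that both write. Each transaction accesses $j\le k$ shards, and $\binom{j+1}2\le s$ shards are used. Inject $\lfloor b/2\rfloor$ copies of this family at once. All these transactions conflict pairwise, so their average latency is at least $(j+1)\lfloor b/2\rfloor/2=\Omega(\kappa b)$.

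\emph{The choice of $\Gamma$.} For lock-based schedulers, take the hypercube of dimension $r=\lfloor\min\{\log s,\DD/d\}\rfloor$ and apply Lemma~\ref{lem:cube}. Here $\lambda\ge\Lambda/32$.

For causal schedulers, let $r$ be the largest even integer with $r\ge4$, $r^{2r}\le s$ and $rd\le\DD$. Erd\H{o}s and Sachs~\cite{ES} proved that for all $r,g\ge3$ there is an $r$-regular graph of girth at least $g$ with at most $4r^{g-1}$ vertices. Take $g=r+1$, and let $\Gamma$ be the bipartite double cover of this graph. It is $r$-regular, has girth greater than $r$, and has at most $8r^r\le s$ vertices. Lemma~\ref{lem:girth} applies, and $\lambda=\Omega(\Lambda')$ by the maximality of $r$. If no such $r$ exists, then $\Lambda'=O(d)$. In that case let $\Gamma$ be a single edge. Every transaction is then slow, since it must reach a destination at distance $d$.

\emph{The terms in $\Lambda$ and $\Lambda'$.} In every execution, at least half of the first sweep is slow. So some transaction has expected latency at least $\lambda/2$, which completes~(ii).

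For~(i), if $\rho d<8$, then $\rho\Lambda'\le\rho\Lambda<8\log s\le8b$, and the bound $\Omega(sb)$ suffices. Otherwise consider the first $K=\lceil\rho\lambda/r\rceil$ sweeps. They contain at least $Krs'/4$ slow transactions. Each is pending for at least $\lambda$ time units during $[0,2Kr/\rho]$. So at some time the queue size is at least
\[
\frac{(Krs'/4)\,\lambda}{2Kr/\rho}=\frac{\rho s'\lambda}8\ge\frac{\rho s\lambda}{16}.\qedhere
\]
\end{proof}

The delay $d\log s$ cannot be forced by arbitrarily light traffic. If $b=1$, transactions that access a common shard are injected at least $1/\rho$ apart. When $\rho d$ is below a small constant, each home can fetch the accounts, execute its transaction and return them in time $O(d)$, before the next conflicting transaction appears.

\section{Conclusions}\label{sec:concl}

With a common clock and a rate of optimal order, our multi-leader scheduler has queue size $O(s(b+\rho\Lambda))$. With shared randomness and an oblivious adversary, its expected latency is $O(\kappa b+\Lambda)$. In the parameter range of Theorem~\ref{thm:lower}, no lock-based scheduler improves either bound by more than a constant factor on worst-case networks.

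Three questions remain open. The first is whether the worst-case latency can be reduced from $O(\kappa b+\Lambda\log s)$ to $O(\kappa b+\Lambda)$. The second is whether replicated execution can save the factor $\log\log s$ that separates our two lower bounds. The third is whether the bounds of Theorem~\ref{thm:main} can be achieved without a common clock.

\end{document}
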